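\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
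\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Entanglement thresholds for random states of many bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bosonic induced ensemble when the number $N\ge2$ of modes is fixed and the number $r$ of particles tends to infinity. We show that all the partial transpositions of a random state become positive when the dimension of the environment crosses $(2N-3)\binom{r}{\lfloor r/2\rfloor}^2\log r$. Separability also has a sharp threshold, which equals $4^r r^{N-5/2}$ up to constants depending on $N$. The ratio of the two thresholds diverges, and between them a typical state is bound entangled; this includes the case of symmetric qubits. For $1\le m\le r$, we also locate, up to logarithmic factors, the threshold for the existence of a PPT bosonic extension to $r+m$ particles.
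\end{abstract}

\maketitle

\noindent{\bf Keywords:} random bosonic states, bound entanglement, partial transposition, random spherical harmonics

\tableofcontents

\section{Introduction}

A system of $r$ identical bosons, each having $N$ internal levels, is described by a density matrix on the symmetric subspace of $(\C^N)^{\otimes r}$. Contact with an environment makes this state mixed, and a large enough environment destroys its entanglement. Random states give a way to quantify this effect. One draws a uniform pure state of the system and of an $M$-dimensional environment, and discards the environment. One then asks for which $M$ the result is typically entangled, and for which $M$ the standard criteria can tell.

For two distinguishable particles of large dimension $N$, this construction gives the induced ensemble \cite{ZS}. Aubrun \cite{Aub} showed that the positive partial transpose (PPT) criterion \cite{Per} stops detecting entanglement at $M\sim4N^2$. Aubrun, Szarek and Ye \cite{ASY} showed that entanglement survives until $M=N^{3+o(1)}$, and Lancien \cite{Lan} studied extendibility. The \emph{bosonic induced ensemble} was introduced by Dartois, Nechita and Tanasa \cite{DNT}, who analyzed its partial transposition for $r=2$ and $N\to\infty$. In connection with the de Finetti theorem, they pointed to the opposite regime, $N$ fixed and $r\to\infty$, as one calling for other methods.

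This regime contains the much studied case of symmetric qubits, $N=2$. There, the PPT criterion is exact for mixtures of Dicke states \cite{Yu}, but PPT entangled states exist \cite{TG,Tura}. A ball of separable states around the maximally mixed state, with exponentially small radius, was found in \cite{BGB}. Louvet, Damanet and Bastin \cite{LDB} simulated the bosonic induced ensemble for a few qubits (their Method II). They observed three successive phases as $M$ grows: non-positive partial transposition, bound entanglement, and separability. We prove that these phases exist for every fixed $N\ge2$ and large $r$, and we locate them. Here is an informal version of Theorems \ref{thm:ppt}, \ref{thm:sep} and \ref{thm:ext}.

\begin{theorem}
Fix $N\ge2$ and let $r\to\infty$. For a state from the bosonic induced ensemble, with environment dimension $M$:
\begin{itemize}
\item the \emph{PPT property} across all bipartitions has a sharp threshold at
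$$M_{\mathrm{PPT}}=(2N-3)\binom{r}{\lfloor r/2\rfloor}^2\log r\ \sim\ \frac{2(2N-3)}{\pi}\,\frac{4^r\log r}{r};$$
\item \emph{separability} has a sharp threshold $M_{\mathrm{sep}}$, equal to $4^r r^{N-5/2}$ up to constants depending only on $N$;
\item for $1\le m\le r$, a \emph{PPT bosonic extension} to $r+m$ particles appears at $M=4^r m^{N-3/2}/r$, up to a factor $O(\log r)$ on either side.
\end{itemize}
\end{theorem}

The ratio $M_{\mathrm{sep}}/M_{\mathrm{PPT}}$ is of order $r^{N-3/2}/\log r$. Inside this window a typical state is entangled across every bipartition and distillable across none (Corollary \ref{cor:window}). Near the upper end of the window, its entanglement is missed by the first $r^{1-o(1)}$ levels of the hierarchy of PPT extensions.

As in \cite{ASY}, we approximate the state by a Gaussian perturbation of the maximally mixed state, and test it against entanglement witnesses. From there on, the problem is one of harmonic analysis in fixed dimension. The partial transposition is a random Hankel form. As for random Toeplitz matrices \cite{Mec,SV}, its extreme eigenvalues come from rare peaks of a Gaussian field, which explains the logarithm in $M_{\mathrm{PPT}}$. Separability is a truncated moment problem \cite{GBB,BBG}, whose data are dominated by one random spherical harmonic of degree $r$. This function also has peaks of height $\sqrt{\log r}$, but they do not affect the order of the threshold. We show this by localizing witnesses one scale at a time, at a summable cost.

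The paper has the following plan. Section \ref{sec:def} translates the entanglement criteria into the language of polynomials, and Section \ref{sec:ensemble} gives the Gaussian approximation. The main results are stated in Section \ref{sec:main}. Sections \ref{sec:hankel}, \ref{sec:zonal}, \ref{sec:multiscale} and \ref{sec:toeplitz} develop the estimates, which are assembled in Section \ref{sec:proof}. Section \ref{sec:conclusion} lists some open questions.

\section{Bosonic states, entanglement criteria, symbols}\label{sec:def}

Throughout, $N\ge2$ is fixed, $r$ is large, and
$$\nu:=N-\tfrac32 .$$
The letters $c,C$ denote positive constants depending only on $N$ and on any parameters shown as subscripts. We write $A\asymp B$ for $cB\le A\le CB$. ``With high probability'' means with probability tending to $1$ as $r\to\infty$. Inner products are antilinear in the first argument, and $\|\cdot\|_2$ is the $L^2$ or the Hilbert--Schmidt norm.

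Let $X$ be the projective space of $\C^N$, whose points we represent by unit vectors. It has real dimension $2N-2$, and carries the invariant probability measure $\mathrm dx$ and the distance $d(x,y)=\arccos|\ip xy|$. We abbreviate $x^{\otimes r}$ to $x^r$. The symmetric subspace $\Sym_r\subseteq(\C^N)^{\otimes r}$ has dimension $D_r=\binom{r+N-1}{N-1}$, and we put $D=D_r$. The projection onto it is
\begin{equation}\label{eq:Ps}
P_s=D\int\ketbra{x^r}{x^r}\dd x .
\end{equation}
We denote by $\Gamma_k$ the transposition of the last $k$ tensor factors.

\begin{definition}
A density matrix $\rho$ supported on $\Sym_r$ is
\begin{itemize}
\item \emph{separable} if it is a convex combination of the states $\ketbra{x^r}{x^r}$;
\item \emph{PPT} if $\rho^{\Gamma_k}\ge0$ for all $0\le k\le r$ (equivalently, for all $k\le r/2$);
\item \emph{$m$-PPT-extendible} if it is the $r$-particle marginal of a PPT state on $\Sym_{r+m}$.
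\end{itemize}
\end{definition}

Separable states are $m$-PPT-extendible for all $m$, and $m$-PPT-extendible states are PPT. These conditions are the bosonic form of the hierarchy of Doherty, Parrilo and Spedalieri \cite{DPS,TG}. A bosonic state which is not separable is entangled across every bipartition \cite{ISTY}, and a PPT state is not distillable across any bipartition \cite{HHH}.

We need some classical harmonic analysis \cite[Chapter 12]{Rud}, \cite{Koo}. The space $L^2$ of the unit sphere of $\C^N$ is the orthogonal sum of the spaces $\cH_{a,b}$ of harmonic polynomials of bidegree $(a,b)$ in $(x,\bar x)$. These are pairwise inequivalent irreducible representations of $U(N)$. Let $H_\ell$ be the space of real functions in $\cH_{\ell,\ell}$. Its dimension $h_\ell=D_\ell^2-D_{\ell-1}^2\asymp(1+\ell)^{2\nu}$ increases with $\ell$. Its reproducing kernel is $h_\ell\,\omega_\ell(d(x,y))$, where
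$$\omega_\ell(\theta)=P_\ell^{(N-2,0)}(\cos2\theta)\big/P_\ell^{(N-2,0)}(1)$$
is a normalized Jacobi polynomial. The functions $x\mapsto\me{x^r}{A}{x^r}$, with $A$ Hermitian, form the space $\cP_r=\bigoplus_{\ell\le r}H_\ell$, and $\cP_r\cP_m\subseteq\cP_{r+m}$. By the Funk--Hecke and Rodrigues formulas, the kernel $|\ip xy|^{2r}$ acts on $H_\ell$, $\ell\le r$, as the scalar
\begin{equation}\label{eq:lambda}
\lambda_\ell=\frac{(N-1)!\;r!^2}{(r-\ell)!\,(r+\ell+N-1)!}.
\end{equation}

For a real continuous function $f$ on $X$, set $T_r(f)=\int f(x)\ketbra{x^r}{x^r}\dd x$. If $f_\ell$ is the component of $f$ in $H_\ell$, then $\|T_r(f)\|_2^2=\sum_{\ell\le r}\lambda_\ell\|f_\ell\|_2^2$. Hence every Hermitian operator on $\Sym_r$ equals $T_r(f)$ for a unique $f\in\cP_r$, which we call its \emph{symbol}. Define
$$\cQ_m=\Big\{p\in\cP_{r+m}:\ p\ge0,\ \int p=1\Big\},\qquad \cG(f)=\sup_{p\in\cQ_0}\int pf .$$
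The following dictionary is well known; see \cite{GBB,BBG,FF} for versions of it.

\begin{lemma}\label{lem:dict}
Let $f$ be real and continuous on $X$, with $\int f=1$, and let $R\ge r$.
\begin{enumerate}
\item $T_r(f)$ is a separable state if and only if $\cG(1-f)\le1$.
\item $T_R(f)^{\Gamma_k}\ge0$ if and only if $\int f|q|^2\ge0$ for all polynomials $q$ of bidegree $(R-k,k)$.
\item The $r$-particle marginal of $T_R(f)$ is $T_r(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Tr(AT_r(f))=\int f(x)\me{x^r}{A}{x^r}\dd x$. By duality, separability therefore means that $\int fp\ge0$ for all $p\in\cQ_0$, which is (1). Item (2) follows from $\me{\phi}{T_R(f)^{\Gamma_k}}{\phi}=\int f(x)|\ip{\phi}{x^{R-k}\otimes\bar x^k}|^2\dd x$. Item (3) is immediate.
\end{proof}

We use Slepian's lemma, Dudley's entropy bound and Gaussian concentration \cite{BLM}. The last of these says that a $\sigma$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies
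\begin{equation}\label{eq:conc}
\E e^{\lambda(\Phi-\E\Phi)}\le e^{\lambda^2\sigma^2/2},\qquad \P[\Phi\ge\E\Phi+t]\le e^{-t^2/(2\sigma^2)},\qquad \operatorname{Var}\Phi\le\sigma^2 .
\end{equation}
We also use \cite[Theorem 4.1]{Tro}: a centered Hermitian $n\times n$ matrix $B$ with jointly Gaussian entries satisfies
\begin{equation}\label{eq:tropp}
\P[\|B\|\ge t]\le2n\exp\big(-t^2/(2\|\E B^2\|)\big).
\end{equation}

\section{The bosonic induced ensemble with many particles}\label{sec:ensemble}

\begin{definition}[\cite{DNT}]
Let $w_1,\dots,w_M$ be independent standard complex Gaussian vectors in $\Sym_r$, and let $W=\sum_i\ketbra{w_i}{w_i}$. The \emph{bosonic induced ensemble} of parameters $(N,M,r)$ is the law of $\rho=W/\Tr W$.
\end{definition}

Small environments are handled by a familiar consequence of the PPT condition, which bounds coherences of GHZ type; compare \cite{LSBM}.

\begin{lemma}\label{lem:ghz}
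Let $\rho$ be a Hermitian operator on $\Sym_r$ with $\rho^{\Gamma_k}\ge0$. Then, for all orthonormal $u,v\in\C^N$,
$$|\me{u^r}{\rho}{v^r}|\le\|\rho\|\Big/\binom rk .$$
\end{lemma}
\begin{proof}
Compress $\rho^{\Gamma_k}$ to the span of $u^{r-k}\otimes\bar v^k$ and $v^{r-k}\otimes\bar u^k$. The off-diagonal entry is $\me{u^r}{\rho}{v^r}$. Both diagonal entries are at most $\|\rho\|\,\|P_s(u^{r-k}\otimes v^k)\|^2=\|\rho\|/\binom rk$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $\delta>0$. If $M\le e^{\sqrt r}$ and $\delta r\le k\le r/2$, then $\rho^{\Gamma_k}\not\ge0$ with high probability.
\end{lemma}
\begin{proof}
Fix orthonormal $u,v$. The variable $\me{u^r}{W}{v^r}$ is distributed as a standard complex Gaussian times the norm of an independent standard Gaussian vector in $\C^M$. With high probability its modulus is at least $1/r$, and $\Tr W\le rDM$. Then $|\me{u^r}{\rho}{v^r}|\ge e^{-O(\sqrt r)}$. Since $\binom rk\ge2^{\delta r}$, Lemma \ref{lem:ghz} applies.
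\end{proof}

For larger environments, let $G$ be a standard Gaussian vector in the space of traceless Hermitian operators on $\Sym_r$, with the Hilbert--Schmidt inner product. Set
$$\tilde\rho=\frac1D\Big(P_s+\frac{G}{\sqrt M}\Big).$$

\begin{proposition}\label{prop:tv}
Uniformly in $M\ge e^{\sqrt r}$, the total variation distance between the laws of $\rho$ and $\tilde\rho$ tends to $0$.
\end{proposition}
\begin{proof}
By \cite{ZS}, for $M\ge D$ the state $\rho$ has density proportional to $(\det\rho)^{M-D}$, and $\E\Tr\rho^2=(D+M)/(DM+1)$. Thus $G'=\sqrt M(D\rho-P_s)$ satisfies $\E\|G'\|_2^2\le D^2$, as does $G$. Both matrices lie with high probability in the ball of radius $rD$. For traceless $B$ in this ball,
$$(M-D)\Tr\log\big(I+B/\sqrt M\big)=-\tfrac12\|B\|_2^2+o(1)$$
uniformly, because $D$ is polynomial in $r$. The two densities are therefore proportional on the ball, up to a factor $1+o(1)$, and the claim follows.
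\end{proof}

Let $g_1,\dots,g_r$ be independent \emph{random spherical harmonics}: $\sqrt{h_\ell}\,g_\ell$ is a standard Gaussian vector in $H_\ell$, so that $\E g_\ell(x)g_\ell(y)=\omega_\ell(d(x,y))$. The symbol of $\tilde\rho$ can be written as
\begin{equation}\label{eq:symbol}
f=1+\sum_{\ell=1}^rs_\ell g_\ell,\qquad s_\ell^2=\frac{h_\ell}{D^2\lambda_\ell M}.
\end{equation}
From \eqref{eq:lambda} and Stirling's formula we get
\begin{equation}\label{eq:Mstar}
s_r^2=\frac{M_*}{M},\qquad M_*:=\frac{h_r}{D^2\lambda_r}\sim\frac{2^N}{(N-2)!\sqrt\pi}\,4^rr^{N-5/2}.
\end{equation}
The top degree dominates, since for $0\le j<r$
\begin{equation}\label{eq:lower}
\frac{s_{r-j}^2}{s_r^2}\le\frac{\lambda_r}{\lambda_{r-j}}=\binom{2r+N-1}{j}^{-1}\le\binom{2r}{j}^{-1}\le2^{-j}.
\end{equation}

\section{Entanglement thresholds --- statement of main results}\label{sec:main}

In this section $N\ge2$ and $\epsilon\in(0,1)$ are fixed, $r\to\infty$, and $\rho$ belongs to the bosonic induced ensemble of parameters $(N,M,r)$. The positive integers $M$, $k$ and $m$ may depend on $r$ in any way.

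\begin{theorem}\label{thm:ppt}
Let $M_k=(2N-3)\binom rk^2\log r$ and $M_{\mathrm{PPT}}=M_{\lfloor r/2\rfloor}$. Fix $\delta>0$ and let $\delta r\le k\le r/2$. With high probability:
\begin{itemize}
\item if $M\le(1-\epsilon)M_k$, then $\rho^{\Gamma_k}\not\ge0$;
\item if $M\ge(1+\epsilon)M_k$, then $\rho^{\Gamma_k}\ge0$;
\item if $M\ge(1+\epsilon)M_{\mathrm{PPT}}$, then all the partial transpositions of $\rho$ are positive simultaneously.
\end{itemize}
\end{theorem}

Bipartitions of different proportions thus become PPT one after the other, the balanced ones last. The proof shows that, for these bipartitions, the elementary test of Lemma \ref{lem:ghz} has the same threshold as the full PPT criterion.

\begin{theorem}\label{thm:sep}
Let $\kappa_r=\E\,\cG(g_r)$ and $M_{\mathrm{sep}}=\kappa_r^2M_*$. Then $c\le\kappa_r\le C$, so that $M_{\mathrm{sep}}\asymp4^rr^{N-5/2}$. With high probability:
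\begin{itemize}
\item if $M\le(1-\epsilon)M_{\mathrm{sep}}$, then $\rho$ is entangled;
\item if $M\ge(1+\epsilon)M_{\mathrm{sep}}$, then $\rho$ is separable.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:ext}
There are constants $c,C>0$, depending only on $N$, such that for $1\le m\le r$, with high probability:
\begin{itemize}
\item if $M\le c\,4^rm^{N-3/2}/(r\log r)$, then $\rho$ is not $m$-PPT-extendible;
\item if $M\ge C\,4^rm^{N-3/2}(\log r)/r$, then $\rho$ is $m$-PPT-extendible.
\end{itemize}
\end{theorem}

Comparing the three thresholds gives the following statement.

\begin{corollary}\label{cor:window}
We have $M_{\mathrm{sep}}/M_{\mathrm{PPT}}\asymp r^{N-3/2}/\log r$. If $(1+\epsilon)M_{\mathrm{PPT}}\le M\le(1-\epsilon)M_{\mathrm{sep}}$, then
$$\lim_{r\to\infty}\P[\rho\text{ is PPT and entangled}]=1 .$$
If $M=\lfloor M_{\mathrm{sep}}/2\rfloor$, then with high probability $\rho$ is entangled and $m$-PPT-extendible for $m=\lfloor c\,r(\log r)^{-1/\nu}\rfloor$, where $c>0$ depends only on $N$.
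\end{corollary}

For qubits, the window runs from $\frac2\pi\,4^r(\log r)/r$ to the order $4^r/\sqrt r$.

\begin{remark}
Theorem \ref{thm:sep} shows that the separability transition is sharp and gives its exact order. We do not prove that the bounded sequence $\kappa_r$ converges.
\end{remark}

\section{The partial transposition as a Hankel form}\label{sec:hankel}

In this section $\Gamma=\Gamma_k$, $a=r-k$, $b=k$, and
$$t_r:=\sqrt{(2N-3)\log r}.$$
The operators $P_s^\Gamma$ and $G^\Gamma$ are supported on $\Sym_a\otimes\Sym_b$. To a vector $\phi$ in this space we associate the polynomial $F(u,v)=\ip{u^a\otimes\bar v^b}{\phi}$, which has degree $a$ in $\bar u$ and degree $b$ in $v$. For polynomials of this kind, of any degrees $(a,b)$, put
$$\|F\|^2:=D_aD_b\int_{Y}|F|^2=\|\phi\|^2,\qquad Y:=X\times X .$$
Multiplying polynomials amounts to symmetrizing a tensor product. This gives Bombieri's inequality $\|FF'\|\le\|F\|\|F'\|$ \cite{BBEM}. The polynomial $F^*(u,v):=\overline{F(v,u)}$ has degrees $(b,a)$ and the same norm as $F$.

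Let $\widehat G(u,v)=\me{v^r}{G}{u^r}$. By \eqref{eq:Ps}, $G=D^2\int_Y\widehat G(u,v)\ketbra{v^r}{u^r}$ and $D^2\int_Y|\widehat G|^2=\|G\|_2^2$. Since $(\ketbra{v^r}{u^r})^\Gamma=\ketbra{v^a\otimes\bar u^b}{u^a\otimes\bar v^b}$, we obtain the Hankel form
\begin{equation}\label{eq:hankel}
\me{\phi}{G^\Gamma}{\phi}=D^2\int_Y\widehat G\,F\,F^* .
\end{equation}

We first treat the deterministic part $P_s^\Gamma$, whose spectrum was computed for qubits in \cite{LSBM}. Let $\mathsf c_1,\dots,\mathsf c_N$ be the annihilation operators, $\mathsf c_ix^a=\sqrt a\,x_i\,x^{a-1}$, and let $K=\sum_i\mathsf c_i\otimes\mathsf c_i$.

\begin{lemma}\label{lem:PsGamma}
For a unit vector $\phi\in\Sym_a\otimes\Sym_b$,
$$\binom rk\me{\phi}{P_s^\Gamma}{\phi}\ge1+\|K\phi\|^2,\qquad D_aD_b\int_Y|F|^2|\ip uv|^2=\frac{\|K\phi\|^2+r+N}{(a+N)(b+N)} .$$
\end{lemma}
\begin{proof}
A proportion $\binom aj\binom bj/\binom rk$ of the permutations send exactly $j$ of the first $a$ positions into the last $b$. Compressed to $\Sym_a\otimes\Sym_b$, such a permutation acts as a product of $j$ disjoint flips. The partial transposition of a flip is $\sum_{i,i'}\ketbra{ii}{i'i'}$. Hence $\binom rkP_s^\Gamma=\sum_j(K^*)^jK^j/j!^2$ on $\Sym_a\otimes\Sym_b$, which gives the inequality.

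Next, \eqref{eq:Ps} for $a+1$ particles gives $D_a\int u_j\bar u_i\ketbra{u^a}{u^a}\dd u=\mathsf c_j\mathsf c_i^*/(a+N)$ on $\Sym_a$. The integral in the statement therefore equals $\me{\phi}{KK^*}{\phi}/((a+N)(b+N))$. Finally, $KK^*=K^*K+a+b+N$.
\end{proof}

\begin{proposition}\label{prop:hankel}
Fix $\delta,\epsilon>0$. With high probability, for all $\delta r\le k\le r/2$ and all $\phi$,
$$|\me{\phi}{G^{\Gamma_k}}{\phi}|\le(1+\epsilon)\,t_r\binom rk\me{\phi}{P_s^{\Gamma_k}}{\phi}.$$
\end{proposition}
\begin{proof}
We may assume that $\phi\in\Sym_a\otimes\Sym_b$ is a unit vector. Fix a small $\eta>0$, and let $j=\lfloor\eta r\rfloor$ and $i=\lfloor\eta^2r\rfloor$. For $z=(u_0,v_0)\in Y$, set $z^*=(v_0,u_0)$ and
$$\chi_z(u,v)=|\ip{u_0}{u}|^2|\ip{v_0}{v}|^2,\qquad \cE(z)^2=D^2\int_Y|\widehat G|^2\chi_z^{2i},\qquad \mu(z)=D_j^2D_aD_b\int_Y|F|^2\chi_z^{j}.$$
For every integer $n\ge0$ we have $\int\chi_z^n\dd z=D_n^{-2}$. So $\mu$ is a probability density on $Y$, and $\mu\le D_j^2$. Since $G$ is Hermitian, $\cE(z^*)=\cE(z)$.

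\smallskip\noindent{\bf Localization.} Write $\chi_z^j=|S_z|^2$, where $S_z(u,v)=\ip u{u_0}^j\ip{v_0}v^j$ has degrees $(j,j)$. Insert $1=D_{i+j}^2\int\chi_z^{i+j}\dd z$ in \eqref{eq:hankel}. The Cauchy--Schwarz inequality, the bound $D\le D_{r+2j}$ and Bombieri's inequality give
$$|\me{\phi}{G^\Gamma}{\phi}|\le D_{i+j}^2\int\cE(z)\,\|FS_z\cdot F^*S_z\|\dd z\le D_{i+j}^2\int\cE(z)\,\|FS_z\|\,\|F^*S_z\|\dd z .$$
The last expression equals $\Theta\int\cE(z)\sqrt{\mu(z)\mu(z^*)}\dd z$, where
$$\Theta=\frac{D_{i+j}^2}{D_j^2}\cdot\frac{D_{a+j}D_{b+j}}{D_aD_b}\le1+C_\delta\,\eta .$$
By the arithmetic-geometric mean inequality and the symmetry of $\cE$,
\begin{equation}\label{eq:loc}
|\me{\phi}{G^\Gamma}{\phi}|\le(1+C_\delta\eta)\int_Y\cE\,\mu .
\end{equation}

\smallskip\noindent{\bf Peaks of $\cE$.} For each $z$, the quantity $\cE(z)$ is a seminorm of $G$, and $\E\,\cE(z)^2\le D^2/D_{2i}^2\le C_\eta$. Averaging the expressions for $\cE(z)^2$ and $\cE(z^*)^2$ gives
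$$\cE(z)^2\le\tfrac12\sup\big(\chi_z^{2i}+\chi_{z^*}^{2i}\big)\,\|G\|_2^2\le\|G\|_2^2 .$$
Let $Y_0=\{z:|\ip{u_0}{v_0}|^2\le(\log r)/r\}$, a set of measure at most $C(\log r)/r$. For $z\in Y_0$ we have $\min(\chi_z,\chi_{z^*})\le3/4$ everywhere. The squared Lipschitz constant of $\cE(z)$ is then at most $\frac12+o(1)$. By \eqref{eq:conc},
\begin{align*}
\E\,D_j^2\int_{Y_0}\big(\cE-(1+\eta)t_r\big)_+&\le r^{2N-3-(1+\eta)^2(2N-3)+o(1)}\to0,\\
\E\,D_j^2\int_{Y}\big(\cE-3t_r\big)_+&\le r^{2N-2-\frac92(2N-3)+o(1)}\to0 .
\end{align*}
These random variables involve neither $k$ nor $\phi$. Since $\mu\le D_j^2$, with high probability we have, for all $k$ and $\phi$,
\begin{equation}\label{eq:peaks}
\int_Y\cE\,\mu\le(1+\eta)t_r+3t_r\,\mu(Y\setminus Y_0)+1 .
\end{equation}

\smallskip\noindent{\bf Mass outside $Y_0$.} To sample $z$ from $\mu$, first draw $(u,v)$ with density $D_aD_b|F|^2$. Then draw $u_0$ and $v_0$ independently, with densities $D_j|\ip{u_0}u|^{2j}$ and $D_j|\ip{v_0}v|^{2j}$. The conditional mean of $\ketbra{u_0}{u_0}$ is $(j\ketbra uu+I)/(j+N)$, and similarly for $v_0$. So the conditional mean of $|\ip{u_0}{v_0}|^2$ is at most $|\ip uv|^2+C_\eta/r$. Lemma \ref{lem:PsGamma} and Markov's inequality yield
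$$\mu(Y\setminus Y_0)\le C_{\delta,\eta}\,\frac{1+\|K\phi\|^2}{\log r}.$$
Together with \eqref{eq:loc} and \eqref{eq:peaks}, this gives
$$|\me{\phi}{G^\Gamma}{\phi}|\le(1+C_\delta\eta)(1+\eta+o(1))\,t_r\,(1+\|K\phi\|^2).$$
We conclude by Lemma \ref{lem:PsGamma}, taking $\eta$ small enough.
\end{proof}

The constant in $t_r$ is attained by coherences of GHZ type.

\begin{proposition}\label{prop:maxghz}
Fix $\epsilon>0$. With high probability there are orthonormal $u,v$ such that $|\me{u^r}{G}{v^r}|\ge(1-\epsilon)t_r$.
\end{proposition}
\begin{proof}
The orthogonal pairs $(u,v)$ form a submanifold of $Y$ of real dimension $4N-6$. Fix an open piece of it on which $|\ip u{v'}|\le1/2$ for any two points $(u,v)$ and $(u',v')$. This piece contains $n\ge c(\sqrt r/\log r)^{4N-6}$ points $(u_i,v_i)$ at mutual distances at least $(\log r)/\sqrt r$. The Gaussian variables $\Re\me{u_i^r}{G}{v_i^r}$ have variance $1/2$. The correlation of two distinct ones is at most
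$$|\ip{u_i}{u_j}\ip{v_j}{v_i}|^r+|\ip{u_i}{v_j}\ip{u_j}{v_i}|^r\le e^{-c\log^2r}+4^{-r}.$$
By Slepian's lemma, their maximum is at least $(1-o(1))\sqrt{\log n}\ge(1-o(1))t_r$ with high probability.
\end{proof}

\section{Zonal polynomial estimates}\label{sec:zonal}

We collect here three deterministic lemmas. We write $\omega^+_\ell$ for the function $\omega_\ell$ with $N$ replaced by $N+1$.

\begin{lemma}\label{lem:diff}
For $1\le m\le r$, we have $\|\omega_r-\omega_{r+2m}\|_\infty\le C\sqrt{m/r}$.
\end{lemma}
\begin{proof}
By \cite[Theorem 7.32.2]{Sze}, for fixed $\alpha,\beta\ge0$,
\begin{equation}\label{eq:szego}
|P_\ell^{(\alpha,\beta)}(\cos2\theta)|\le C_{\alpha,\beta}\,P_\ell^{(\alpha,\beta)}(1)\,(1+\ell\theta)^{-\alpha-1/2},\qquad 0\le\theta\le\pi/4 .
\end{equation}
The contiguous relation \cite[(4.5.4)]{Sze} reads $\omega_\ell(\theta)-\omega_{\ell+1}(\theta)=\frac{2\ell+N}{N-1}\sin^2\theta\;\omega_\ell^+(\theta)$. So, for $\theta\le\pi/4$ and $r\le\ell\le3r$,
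$$|\omega_\ell(\theta)|\le C(1+r\theta)^{-1/2},\qquad|\omega_\ell(\theta)-\omega_{\ell+1}(\theta)|\le C\theta(1+r\theta)^{-1/2}.$$
It follows that $|\omega_r(\theta)-\omega_{r+2m}(\theta)|\le C\min(1,m\theta)(r\theta)^{-1/2}\le C\sqrt{m/r}$.

For $\pi/4\le\theta\le\pi/2$ we use $P_\ell^{(\alpha,\beta)}(-t)=(-1)^\ell P_\ell^{(\beta,\alpha)}(t)$. If $N=2$, this reduces the claim to the previous case, because $r$ and $r+2m$ have the same parity. If $N\ge3$, then together with \eqref{eq:szego} it gives $|\omega_\ell(\theta)|\le C/\binom{\ell+N-2}{\ell}\le C/\ell$.
\end{proof}

Let $\xi$ be uniform on the unit sphere of $\C^{N-1}$, and let $\zeta=\xi_1$. This sphere has dimension $2\nu$, so
\begin{equation}\label{eq:cap}
\P[1-\Re\zeta\le t]\asymp t^\nu,\qquad 0\le t\le2 .
\end{equation}
Define
$$Z_{a,b}(z,z')=\sum_{j\ge0}\binom aj\binom bj\,\E|\zeta|^{2j}\;z^{a-j}z'^{\,b-j}(zz'-1)^j .$$
For an orthonormal basis $(q)$ of $\cH_{a,b}$ and unit vectors $x,y$, we have
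\begin{equation}\label{eq:zonal}
\frac1{\dim\cH_{a,b}}\sum_qq(y)\overline{q(x)}=Z_{a,b}\big(\ip xy,\ip yx\big).
\end{equation}
This is the Laplace type formula of \cite{Koo}. To check it, take $x=e_1$ and write $y=(y_1,y')$. The left side is the only element of $\cH_{a,b}$ which is invariant under the stabilizer of $x$ and equals $1$ at $x$. The polynomial $\E\big[(y_1+\mathrm i\ip\xi{y'})^a(\bar y_1+\mathrm i\ip{y'}\xi)^b\big]$ has these properties, and it expands to the right side.

\begin{lemma}\label{lem:laplace}
Let $0<\tau\le1$. Suppose that $e^{-\tau}\le z,z'\le e^\tau(1-\tau/5)$, that $zz'\ge1$ and that $z+z'\le2\cosh\tau$. Then
$$Z_{a,b}(z,z')\le Ce^{(a+b)\tau}\big(1+(a+b)\tau\big)^{-\nu}.$$
Moreover, $Z_{a,a}(\cosh\tau,\cosh\tau)\asymp e^{2a\tau}(1+a\tau)^{-\nu}$.
\end{lemma}
\begin{proof}
The hypotheses give $0\le zz'-1\le(e^\tau-z)(e^\tau-z')$. Put $t=1-ze^{-\tau}$ and $t'=1-z'e^{-\tau}$; both lie in $[\tau/5,1-e^{-2}]$. Comparing term by term,
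\begin{equation}\label{eq:Zbound}
Z_{a,b}(z,z')\le e^{(a+b)\tau}\,\E\big[(1-t+t\zeta)^a(1-t'+t'\bar\zeta)^b\big].
\end{equation}
Now $|1-t+t\zeta|^2\le1-2t(1-t)(1-\Re\zeta)\le e^{-c\tau(1-\Re\zeta)}$, and likewise for $t'$. The upper bound follows from \eqref{eq:cap}.

The values $z=z'=\cosh\tau$ satisfy the hypotheses, with equality in \eqref{eq:Zbound} and with $t=t'\le\tau$. For $a=b$ the integrand is $|1-t+t\zeta|^{2a}$. It is at least $c$ on the event $1-\Re\zeta\le\frac12(1+a\tau)^{-1}$, so \eqref{eq:cap} gives the lower bound.
\end{proof}

Let $\Omega_L=\sum_{\ell\le L}h_\ell\omega_\ell$, so that $\Omega_L(d(x,y))$ is the reproducing kernel of $\cP_L$.

\begin{lemma}\label{lem:square}
There is $m_0$, depending only on $N$, with the following property. If $m_0\le m\le r$ and $L=\lfloor(r+m)/2\rfloor$, then the kernel $\Omega_L(d(x,y))^2$ acts on $H_r$ as a scalar $\beta\ge c\,r^\nu m^{\nu+1}$.
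\end{lemma}
\begin{proof}
The Christoffel--Darboux formula \cite[(4.5.3)]{Sze} gives $\Omega_\ell=D_\ell^2\,\omega_\ell^+$. The kernel $(\omega_L^+)^2$ is positive definite on the projective space of $\C^{N+1}$. Hence $(\omega^+_L)^2=\E\,\omega^+_{2L-\Xi}$ for some random variable $\Xi$ with values in $\{0,\dots,2L\}$. Thus $\Omega_L^2=D_L^4\,\E[\Omega_{2L-\Xi}/D_{2L-\Xi}^2]$. Setting $n=2L-r\in\{m-1,m\}$, we get
$$\beta\ge\frac{D_L^4}{D_{2L}^2}\,\P[\Xi\le n]\ge c\,r^{2\nu+1}\,\P[\Xi\le n].$$

The identity defining $\Xi$ is polynomial in $\cos^2\theta$, so we may evaluate it at $\cos\theta=\cosh\tau$. Put $\gamma=\nu+1$. Lemma \ref{lem:laplace} for $N+1$ gives, for $0<\tau\le1$,
$$\E\Big[e^{-2\tau\Xi}\big(1+(2L-\Xi)\tau\big)^{-\gamma}\Big]\asymp(1+L\tau)^{-2\gamma}.$$
Since $1\le\frac{1+2L\tau}{1+(2L-\Xi)\tau}\le1+\tau\Xi$, we deduce that
$$\E e^{-2\tau\Xi}\le C(1+L\tau)^{-\gamma},\qquad\E e^{-\tau\Xi}\ge c(1+L\tau)^{-\gamma}.$$
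Take $\tau=\Lambda/n$, where $\Lambda$ is a large constant and $m_0\ge\Lambda+1$. Using the first bound at $\tau/4$,
$$\P[\Xi\le n]\ge\E e^{-\tau\Xi}-e^{-\Lambda/2}\,\E e^{-\tau\Xi/2}\ge\big(c-Ce^{-\Lambda/2}\big)(1+L\tau)^{-\gamma}.$$
For $\Lambda$ large enough, this is at least a constant times $(m/r)^{\nu+1}$.
\end{proof}

\section{Multiscale localization of entanglement witnesses}\label{sec:multiscale}

In this section $g=g_r$, and our goal is to show that $\kappa_r\asymp1$. The obvious bound $\cG(g)\le\sup g$ loses a factor $\sqrt{\log r}$. To remove it, we cut a witness into pieces living at scale $1/m$. This raises its degree by $m$, and the next lemma controls the resulting fluctuations.

\begin{lemma}\label{lem:var}
For $1\le m\le r$ and $p\in\cQ_m$, we have $\E\big(\int pg\big)^2\le C\sqrt{m/r}$.
\end{lemma}
\begin{proof}
The function $p$ is orthogonal to $H_{r+2m}$. So the left side equals
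$$\iint p(x)p(y)\,(\omega_r-\omega_{r+2m})(d(x,y))\dd x\dd y ,$$
and Lemma \ref{lem:diff} applies.
\end{proof}

The cutting is done with the classical Jackson kernels.

\begin{lemma}\label{lem:jackson}
For each integer $m\ge1$ there is a symmetric kernel $J_m\ge0$ on $X\times X$ such that
$$J_m(\cdot,z)\in\cP_m,\qquad\int J_m(x,z)\dd z=1,\qquad\int J_m(x,z)\,d(x,z)\dd z\le C/m .$$
\end{lemma}
\begin{proof}
Let $t=\lfloor m/N\rfloor+1$ and $\theta=d(x,z)$. The function $(\sin t\theta/\sin\theta)^{2N}$ is a polynomial of degree $N(t-1)\le m$ in $|\ip xz|^2$. The law of $\theta$ has density $(2N-2)\sin^{2N-3}\theta\cos\theta$. So this function has integral at least $ct^2$, and its product with $\theta$ has integral at most $Ct$. It remains to normalize.
\end{proof}

We also need a bound on penalized maxima. Let $m\ge1$, let $\mathcal N\subseteq X$ be a maximal $\frac1m$-separated set, and let $y\in X$. A volume count gives $\sum_{z\in\mathcal N}e^{-md(z,y)}\le C$. By Jensen's inequality, any random variables $\Phi_z$ with $\E e^{\Phi_z}\le C$ satisfy
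\begin{equation}\label{eq:softmax}
\E\max_{z\in\mathcal N}\big(\Phi_z-m\,d(z,y)\big)\le\log\sum_{z\in\mathcal N}e^{-md(z,y)}\,\E e^{\Phi_z}\le C' .
\end{equation}

\begin{lemma}\label{lem:star}
We have $\E\|g_\ell\|_\infty\le C\sqrt{\log r}$ for $1\le\ell\le r$. The function $g^*(y)=\sup_x\big(|g(x)|-\frac r4\,d(x,y)\big)$ satisfies $\E g^*(y)\le C$.
\end{lemma}
\begin{proof}
The function $\omega_\ell$ is an even trigonometric polynomial of degree $2\ell$, bounded by $\omega_\ell(0)=1$. Bernstein's inequality gives $\E(g_\ell(x)-g_\ell(y))^2\le4\ell^2d(x,y)^2$. Dudley's bound then proves the first claim. It also shows that the supremum $\Phi_z$ of $|g|$ on the ball of radius $4/r$ around $z$ has $\E\Phi_z\le C$. By \eqref{eq:conc}, $\E e^{\Phi_z}\le C$. Now apply \eqref{eq:softmax} with $m=r/4$.
\end{proof}

\begin{proposition}\label{prop:kappa}
We have $c\le\kappa_r\le C$ and $\operatorname{Var}\cG(g)\le Cr^{-1/2}$.
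\end{proposition}
\begin{proof}
We view suprema over $\cQ_m$ as functions of the standard Gaussian vector $\sqrt{h_r}\,g$. By Lemma \ref{lem:var}, each map $g\mapsto\int pg$ with $p\in\cQ_m$ is then $C(m/r)^{1/4}$-Lipschitz. Since $\cQ_0\subseteq\cQ_1$, the variance bound follows from \eqref{eq:conc}.

\smallskip\noindent{\bf Upper bound.} For $0\le j\le n:=\lfloor\log_2r\rfloor$, let $m_j=2^j$ and $\tau_j=(m_j/r)^{1/4}$. Define
$$V_j(y)=\sup_{p\in\cQ_{m_j}}\int p(x)\big[g(x)-\tau_jm_j\,d(x,y)\big]\dd x .$$
By unitary invariance, $v_j=\E V_j(y)$ does not depend on $y$. We have $\kappa_r\le v_0+C$. Also $V_n\le g^*$, because $\tau_nm_n\ge r/4$, and therefore $v_n\le C$. As $\sum_j\tau_j\le C$, it suffices to prove that
\begin{equation}\label{eq:recursion}
v_j\le v_{j+1}+C\tau_j,\qquad0\le j<n .
\end{equation}

Let $p\in\cQ_{m_j}$. The function $\pi(z)=\int p(x)J_{m_j}(x,z)\dd x$ is a probability density. It is positive, since a product of nonzero polynomials is nonzero. Put $p_z=p\,J_{m_j}(\cdot,z)/\pi(z)$. Then $p_z\in\cQ_{m_{j+1}}$ and $p=\int p_z\,\pi(z)\dd z$. The definition of $V_{j+1}$ and Lemma \ref{lem:jackson} give
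$$\int pg\le\int\Big[V_{j+1}(z)+\tau_{j+1}m_{j+1}\int p_z(x)\,d(x,z)\dd x\Big]\pi(z)\dd z\le\int V_{j+1}\,\pi+C\tau_j .$$
By the triangle inequality and Lemma \ref{lem:jackson} again,
$$\int p(x)\,d(x,y)\dd x\ge\int\pi(z)\,d(z,y)\dd z-C/m_j .$$
Combining the last two displays and taking the supremum over $p$,
$$V_j(y)\le\sup_{z\in X}\big[V_{j+1}(z)-\tau_jm_j\,d(z,y)\big]+C\tau_j .$$
The function $z\mapsto V_{j+1}(z)$ is $\tau_{j+1}m_{j+1}$-Lipschitz. So we may restrict $z$ to a maximal $\frac1{m_j}$-separated set, at an extra cost $C\tau_j$. For fixed $z$, the variable $V_{j+1}(z)$ is a $C\tau_j$-Lipschitz function of $\sqrt{h_r}\,g$. By \eqref{eq:conc}, $\Phi_z=(V_{j+1}(z)-v_{j+1})/\tau_j$ satisfies $\E e^{\Phi_z}\le C$. Now \eqref{eq:softmax} yields \eqref{eq:recursion}.

\smallskip\noindent{\bf Lower bound.} We majorize $|g|$ by a polynomial of lower degree. Let
$$q(x)=\int J_{r-1}(x,z)\,g^*(z)\dd z\ \in\cP_{r-1}.$$
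Since $g^*(z)\ge|g(x)|-\frac r4d(x,z)$, Lemma \ref{lem:jackson} gives $q\ge|g|-C_1$ for some constant $C_1$. Hence $p=q+C_1+g$ is a nonnegative element of $\cP_r$. As $g$ is orthogonal to $\cP_{r-1}$, we have $\int pg=\|g\|_2^2$ and $\int p=C_1+\int g^*$. Therefore $\|g\|_2^2\le\cG(g)\,(C_1+\int g^*)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:star} give $(\E\|g\|_2)^2\le C\kappa_r$. Finally $\E\|g\|_2\ge c$, since $h_r\|g\|_2^2$ is a chi-squared variable with $h_r$ degrees of freedom.
\end{proof}

\section{Toeplitz matrices with a random symbol}\label{sec:toeplitz}

Let $1\le m\le r$ and $R=r+m$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_{a+b\le R}\cH_{a,b}$, the space of polynomials of degree at most $R$ on the unit sphere. Its rank is at most $Cr^{2N}$. For a function $\psi$, viewed as a multiplication operator, we write $\cT(\psi)=\Pi\psi\Pi$.

\begin{proposition}\label{prop:toeplitz}
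For $1\le\ell\le r$, we have $\|\E\,\cT(g_\ell)^2\|\le C\big((R-\ell)/r\big)^\nu$.
\end{proposition}
\begin{proof}
The left side is at most $1$, so we may assume that $R-\ell\le r/4$. The operator $\E\,\cT(g_\ell)^2$ commutes with $U(N)$, hence acts as a scalar $\sigma_{a,b}^2$ on each $\cH_{a,b}$. Let $e\in\cH_{\ell,\ell}$ be the unit vector proportional to $(x_1\bar x_2)^\ell$. By Schur's lemma, a uniformly rotated copy of $e$ has the same covariance operator as $g_\ell$. Taking the trace over $\cH_{a,b}$, we find
$$\sigma_{a,b}^2=\frac1{\dim\cH_{a,b}}\sum_q\|\Pi(eq)\|_2^2$$
for any orthonormal basis $(q)$ of $\cH_{a,b}$.

Let $A=\operatorname{diag}(1,-1,0,\dots,0)$. Say that $q$ has \emph{weight} $w$ if $q(e^{\mathrm i\theta A}x)=e^{\mathrm iw\theta}q(x)$, and choose a basis of weight vectors. The function $e$ has weight $2\ell$, while the weights in the range of $\Pi$ lie in $[-R,R]$. So $\Pi(eq)=0$ unless $w\le R-2\ell$. Since $w\ge-(a+b)$, we may assume that $a+b\ge2\ell-R\ge r/2$. We obtain
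\begin{equation}\label{eq:weights}
\sigma_{a,b}^2\le\int|e(x)|^2\sum_{w\le R-2\ell}\pi_x(w)\dd x,\qquad\pi_x(w):=\frac1{\dim\cH_{a,b}}\sum_{q\text{ of weight }w}|q(x)|^2 .
\end{equation}
By \eqref{eq:zonal}, $\pi_x$ is a probability distribution, and
$$\sum_w\pi_x(w)e^{\mathrm iw\theta}=Z_{a,b}\big(\ip x{e^{\mathrm i\theta A}x},\ip x{e^{-\mathrm i\theta A}x}\big).$$
Both sides are entire in $\theta$, so we may put $\mathrm i\theta=-\tau$, with $\tau=1/(R-\ell)\le1$.

Suppose that $|x_1|^2,|x_2|^2\ge1/4$. Then $z=\ip x{e^{-\tau A}x}$ and $z'=\ip x{e^{\tau A}x}$ satisfy the hypotheses of Lemma \ref{lem:laplace}, because $(1-e^{-2\tau})/4\ge\tau/5$. Markov's inequality gives
$$\sum_{w\le R-2\ell}\pi_x(w)\le e^{(R-2\ell)\tau}Z_{a,b}(z,z')\le Ce^{2(R-\ell)\tau}(r\tau/2)^{-\nu}\le C\Big(\frac{R-\ell}{r}\Big)^\nu .$$
Under the measure $|e|^2\mathrm dx$, each of $|x_1|^2$ and $|x_2|^2$ has the law $\mathrm{Beta}(\ell+1,\ell+N-1)$, with $\ell\ge3r/4$. The remaining points $x$ thus contribute at most $Ce^{-cr}$ to \eqref{eq:weights}.
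\end{proof}

Let $f$ be the symbol \eqref{eq:symbol}. By independence and \eqref{eq:lower},
$$\|\E\,\cT(f-1)^2\|\le Cs_r^2\sum_{j\ge0}2^{-j}\Big(\frac{m+j}{r}\Big)^\nu\le Cs_r^2(m/r)^\nu .$$
From \eqref{eq:tropp} we conclude that, with high probability,
\begin{equation}\label{eq:norms}
\|\cT(g_r)\|^2\le C(m/r)^\nu\log r,\qquad\|\cT(f-1)\|^2\le Cs_r^2(m/r)^\nu\log r .
\end{equation}

\section{Proof of the main results}\label{sec:proof}

Passing to subsequences, we may assume that either $M\le e^{\sqrt r}$ for all $r$, or $M\ge e^{\sqrt r}$ for all $r$. In the first case $M$ is below all the thresholds, and Lemma \ref{lem:small} proves the three theorems. In the second case, Proposition \ref{prop:tv} allows us to replace $\rho$ by $\tilde\rho=T_r(f)$, with $f$ as in \eqref{eq:symbol}. With high probability $\|G\|_2\le rD$, and then $\|\tilde\rho\|\le(1+o(1))/D$.

\begin{proof}[Proof of Theorem \ref{thm:ppt}]
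Note that $\sqrt{M_k}=t_r\binom rk$. Suppose that $M\le(1-\epsilon)M_k$. By Proposition \ref{prop:maxghz}, with high probability there are orthonormal $u,v$ such that
$$|\me{u^r}{\tilde\rho}{v^r}|\ge\frac{(1-\epsilon/4)\,t_r}{D\sqrt M}>\|\tilde\rho\|\Big/\binom rk .$$
Lemma \ref{lem:ghz} shows that $\tilde\rho^{\Gamma_k}\not\ge0$.

Now apply Proposition \ref{prop:hankel} with $\epsilon/3$ in place of $\epsilon$. With high probability, $P_s^{\Gamma_k}+G^{\Gamma_k}/\sqrt M\ge0$ simultaneously for all $k\in[\delta r,r/2]$ such that $M\ge(1+\epsilon)M_k$. This proves the second claim. With $\delta=1/4$, it also proves the third claim for the bipartitions with $r/4\le k\le r/2$.

For $k<r/4$ and $M\ge M_{\mathrm{PPT}}$, we have $\sqrt M\ge e^{cr}\binom rk$ and $\|G^{\Gamma_k}\|\le\|G\|_2\le rD$. By Lemma \ref{lem:PsGamma}, $P_s^{\Gamma_k}\ge\binom rk^{-1}$ on $\Sym_{r-k}\otimes\Sym_k$. Hence $\tilde\rho^{\Gamma_k}\ge0$ for all these $k$ as well.
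\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
The bounds on $\kappa_r$ are in Proposition \ref{prop:kappa}. The functional $\cG$ is positively homogeneous and $1$-Lipschitz for the supremum norm. By \eqref{eq:lower} and Lemma \ref{lem:star},
$$\E\Big|\frac{\cG(1-f)}{s_r}-\cG(-g_r)\Big|\le C\sqrt{\log r}\,\sum_{j=1}^{r-1}\binom{2r}{j}^{-1/2}\le C\sqrt{\frac{\log r}{r}} .$$
Since $-g_r$ has the same law as $g_r$, Proposition \ref{prop:kappa} gives, in probability,
$$\cG(1-f)=(1+o(1))\,s_r\kappa_r=(1+o(1))\sqrt{M_{\mathrm{sep}}/M}.$$
Lemma \ref{lem:dict}(1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
By \eqref{eq:Mstar},
\begin{equation}\label{eq:scale}
s_r^2\,(m/r)^\nu\asymp\frac{4^rm^\nu}{rM}.
\end{equation}

\noindent{\bf Construction of an extension.} Suppose that $M\ge C4^rm^\nu(\log r)/r$, with $C$ large. Then \eqref{eq:norms} gives $\|\cT(f-1)\|\le1$ with high probability. This implies $\int f|q|^2\ge0$ for all polynomials $q$ of degree at most $r+m$. By Lemma \ref{lem:dict}, $T_{r+m}(f)$ is a PPT state with marginal $\tilde\rho$.

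\smallskip\noindent{\bf Construction of a witness.} Suppose that $M\le c4^rm^\nu/(r\log r)$. If $m<m_0$, then $M=o(M_{\mathrm{PPT}})$ and Theorem \ref{thm:ppt} applies. So let $m\ge m_0$ and $L=\lfloor(r+m)/2\rfloor$.

Let $\Pi_j$ be the projection onto the complexification of $\cP_j$, with $\Pi_{-1}=0$, and let $B=\Pi_Lg_r\Pi_L$. Then $\|B\|\le\|\cT(g_r)\|$. Since $g_r$ is orthogonal to $\cP_{r-1}$, the operator $B$ vanishes on $\cP_{r-L-1}$. It is therefore supported on the range of $\Pi'=\Pi_L-\Pi_{r-L-1}$, whose rank $n$ is at most $Cmr^{2\nu}$. Consequently $\|B\|\Pi'-B\ge0$.

Let $p(x)$ be the integral kernel of this positive operator, evaluated at $(x,x)$. By the spectral theorem, $p=\sum_i|q_i|^2$ with polynomials $q_i$ of bidegree $(L,L)$. On the other hand, with $\beta$ as in Lemma \ref{lem:square},
$$p(x)=n\|B\|-\int\Omega_L(d(x,y))^2g_r(y)\dd y=n\|B\|-\beta g_r(x),$$
so $p\in\cP_r$.

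Suppose that $\tilde\rho$ has a PPT extension $T_{r+m}(f')$. Its marginal $T_{2L}(f')$ is PPT, so $\int f'p\ge0$ by Lemma \ref{lem:dict}. Moreover $T_r(f')=T_r(f)$, so $f'-f$ is orthogonal to $\cP_r$. Hence
$$0\le\int fp=n\|B\|-s_r\beta\|g_r\|_2^2 .$$
With high probability, $\|g_r\|_2^2\ge1/2$ and \eqref{eq:norms} holds. On this event, the last inequality and Lemma \ref{lem:square} give
$$s_r\,r^\nu m^{\nu+1}\le Cmr^{2\nu}(m/r)^{\nu/2}\sqrt{\log r},\qquad\text{that is,}\qquad s_r^2(m/r)^\nu\le C\log r .$$
By \eqref{eq:scale}, this contradicts the assumption on $M$ when $c$ is small enough.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of modes and many particles, the bosonic induced ensemble passes through three phases, separated by two sharp thresholds. Both thresholds equal $4^r$ up to polynomial factors, so the bound entangled phase only appears once these factors are resolved. The two thresholds have different origins. The PPT threshold is set by the largest coherence of GHZ type. The order of the separability threshold is attained by a witness built from the whole top-degree component of the symbol.

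Several questions remain. We do not know whether $\kappa_r$ converges. At scale $1/r$ the field $g_r$ approaches a monochromatic random wave on $\mathbb R^{2N-2}$, and one may hope to describe the limit by a one-sided approximation problem for that wave. In Theorem \ref{thm:ext}, the two bounds differ by a factor of order $\log^2r$. We have not located the individual thresholds of the very unbalanced bipartitions, $k=o(r)$. Finally, our constants depend on $N$, and it would be interesting to follow the thresholds when $N$ and $r$ grow together.

\end{document}
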